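# Test inputs can be too clean for neural networks trained on heavily corrupted data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide networks trained on heavily corrupted inputs have been found to act as centroid classifiers, and to perform best when the test input is left clean. We ask whether a test input can be too clean. For infinite-width multilayer perceptrons of any depth, trained on $N=d^\kappa$ examples in dimension $d\to\infty$, we compute the output for every non-integer $\kappa$. It is a truncated Taylor series in one variable, $\tau=(\text{training signal})\times(\text{test signal})\times d$. The radius of convergence is set by a Lee–Yang zero of the clean data. It is finite, and it is never smaller than $\pi/2$. Below this radius, more data lead to a Parzen-window classifier. Above it, and in particular on clean inputs, the decision never settles: any two classes whose overlaps with the test input differ in distribution exchange rank infinitely often as $\kappa$ grows. A network trained on noisy copies of two images can misclassify both originals, yet classify both correctly once almost all their pixels are replaced by noise.

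## I. Introduction

A classifier is often trained and deployed on data of different quality. One expects trouble when the test data are worse than the training data. When they are better, it is natural to expect only gains.

Training with input noise has long been interpreted as density smoothing [1] or as regularization [2]. Tahmassebpur, Bhuiyan, Kim and Lesser [3] recently studied the extreme case in which almost no signal survives. Expanding the neural tangent kernel (NTK) predictor [4] about pure noise, they found a centroid rule at first order. They argued that higher orders mainly rescale this rule, while noting that the expansion need not be uniform in the sample size. In their experiments, at any fixed training corruption, clean test data gave the best accuracy. This suggests a question: given enough corrupted training data, is it safe to show the network a clean input?

In this paper we prove that it is not, and we find exactly how clean the input may be. At polynomial sample size, the network computes a Taylor polynomial of a Gibbs average over the clean data. The test signal plays the role of an inverse temperature. Beyond a threshold fixed by complex zeros of the partition function, these polynomials diverge with changing signs. On a clean input, the centroid rule is the first of an infinite sequence of cumulant rules, and those rules keep contradicting one another.

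Our analysis builds on the theory of kernel regression at polynomial sample size, where the predictor approximates a low-degree polynomial in mean square [5–7]. Related work treats distribution shift [8], Gaussian mixtures [9], and the learning of successively higher input statistics [10]. Mean-square approximations do not answer our question, because the component that decides a clean input can be far smaller in mean square than their error terms. Our main technical step is a symmetry argument that resolves this component.

Complex singularities are a classical source of divergent polynomial approximations [11] and of oscillating derivatives and cumulants [12,13]. Partition-function zeros [14] have also been applied to diffusion models [15]. To our knowledge, they have not previously been shown to control the decisions of a trained classifier.

Section II defines the model and gives an example. Section III states the general results and explains their origin, and Sec. IV discusses their scope. The Appendices contain the proofs.

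## II. Corruption models and a two-image example

### A. Models and setup

We use two corruption models, each acting on an input space $\Omega$.

* **Replacement noise.** Here $\Omega=\{\pm1\}^d$. Each pixel is independently replaced by a uniform sign with probability $p$. The signal strength is $1-p$.
* **Additive noise.** Here $\Omega$ is the sphere of radius $\sqrt d$. We form $(1-p)x+p\xi$ with $\xi\sim\mathcal N(0,I)$ and rescale it onto $\Omega$. The signal strength is $(1-p)/\sqrt{(1-p)^2+p^2}$.

Clean examples $(x_\alpha,y_\alpha)$ are drawn independently from any class-balanced distribution on $\Omega$, with one-hot labels for $C$ classes. A finite dataset is allowed. Each draw is corrupted independently at signal strength $\epsilon$. A deterministic test input $x_*\in\Omega$ is corrupted at signal strength $s$, giving $\tilde x_*$. Clean testing means $s=1$.

The network is an infinite-width multilayer perceptron with at least one hidden layer and initialization variances $C_w,C_b>0$. Its activation is not a polynomial, and both it and its weak derivative grow at most polynomially. This includes ReLU and erf. As in Ref. [3], the class-$i$ output is

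$$f_i(\tilde x_*)=\Theta_{*\chi}\Theta_{\chi\chi}^{-1}\boldsymbol y_i, \tag{1}$$

where $\chi$ denotes the corrupted training set. On $\Omega$ the kernel has the form (Appendix A1)

$$\Theta(z,z')=\sum_{k\ge0}\theta_k\,(z\cdot z'/d)^k,\qquad \theta_k>0,\qquad \sum_k\theta_k<\infty. \tag{2}$$

Unless stated otherwise, we take $d\to\infty$ with

$$\frac{\log N}{\log d}\to\kappa\in(0,\infty)\setminus\mathbb Z,\qquad \epsilon\le d^{-1/2-a_0},\qquad s\ge d^{-1/2+a_0}, \tag{3}$$

for some $a_0>0$. Thus a single training input is indistinguishable from noise, while the test input remains detectably correlated with $x_*$. We write

$$\ell=\lfloor\kappa\rfloor,\qquad \tau=\epsilon s d.$$

The clean data enter through the overlap $q=x\cdot x_*/d\in[-1,1]$. We assume only that the joint law of $(q,y)$ has a limit. For example, it is constant if a fixed dataset is enlarged by repeating pixels. Using the limiting law, define

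$$Z(t)=\mathbb E\,e^{tq},\qquad F_i(t)=\frac{\mathbb E[y_ie^{tq}]}{Z(t)}=\sum_{k\ge0}c_{ik}t^k. \tag{4}$$

For $t>0$, $F_i(t)$ is a Parzen-window score. It is the share of class $i$ when clean examples are weighted by $\exp(-t\|x-x_*\|^2/2d)$.

### B. Failure on clean test data

Take two distinct images, one per class, and train at $\epsilon=d^{-3/4}$. The results below give the following limiting accuracies, for every network in our class.

| Test input | $N=d^{1.25}$ | $N=d^{3.25}$ | $N=d^{5.25}$ | $N=d^{7.25}$ |
|---|---|---|---|---|
| Clean, $s=1$ | 100% | 0% | 100% | 0% |
| Corrupted, $s=d^{-1/4}$ | 100% | 100% | 100% | 100% |

The pattern continues indefinitely. The two entries in each column refer to the same trained network. Destroying almost all of the test image can therefore raise the accuracy from zero to one.

## III. Analytical treatment

### A. The output at polynomial sample size

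**Result 1.** *Under Eq. (3),*

$$f_i(\tilde x_*)=\sum_{k=0}^{\ell}c_{ik}\tau^k+w\,c_{i,\ell+1}\tau^{\ell+1}+o_{\mathbb P}\!\left(1+\tau^\ell+w\tau^{\ell+1}\right), \tag{5}$$

*where*

$$w=\frac{(\ell+1)!\,\theta_{\ell+1}}{\sum_{k>\ell}\theta_k}\,\frac{N}{d^{\ell+1}}\longrightarrow0.$$

This holds for a single training set and a single corruption of the test input. Depth and activation enter only through the positive constant in $w$.

The proof is in Appendix A, and the picture behind it is simple. The posterior class probability at a noisy input $z$ is approximately $\mathbb E[y_ie^{\epsilon x\cdot z}]/\mathbb E[e^{\epsilon x\cdot z}]$. On training inputs, the exponent has size $\epsilon\sqrt d\ll1$. A polynomial fit over such a small range is a Taylor polynomial. At the test input the exponent is about $\tau q$, so the network must extrapolate.

### B. Cumulant rules on clean inputs

For the rest of this section, except in Result 3, let $\epsilon=d^{b-1}$ with $0<b<1/2$. A clean test input has $\tau=d^b\to\infty$, so one term dominates Eq. (5).

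Suppose that $\kappa+b>1$ is not an integer, and put

$$k=\lfloor\kappa+b\rfloor.$$

Since $w\tau=d^{\kappa+b-\ell-1+o(1)}$, there is a deterministic $A_d>0$, common to all classes, such that

$$f_i(x_*)/A_d\longrightarrow c_{ik}\quad\text{in probability}. \tag{6}$$

Explicitly, $A_d=\tau^\ell$ if $k=\ell$, and $A_d=w\tau^{\ell+1}$ if $k=\ell+1$. For replacement noise, $d^{\kappa+b}$ is the order of $N\epsilon d$, the number of surviving pixels in the whole training set.

The coefficient $k!\,c_{ik}$ is the joint cumulant of $y_i$ with $k$ copies of $q$, because $F_i(t)=\partial_\lambda\log\mathbb E\,e^{\lambda y_i+tq}|_{\lambda=0}$. With $\hat q=q-\mathbb Eq$,

$$c_{i1}=\operatorname{Cov}(y_i,q),\qquad c_{i2}=\tfrac12\operatorname{Cov}(y_i,\hat q^2),\qquad c_{i3}=\tfrac16\operatorname{Cov}\!\left(y_i,\hat q^3-3\operatorname{Var}(q)\,\hat q\right).$$

The first is the centroid score of Ref. [3]. Each further factor of $d$ in the sample size replaces the current cumulant by the next.

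### C. The Lee–Yang threshold

Fix two classes $i,j$ in which $q$ has different distributions. Equivalently, $F=F_i-F_j$ is not constant. Write its Taylor coefficients as $c_k$, its degree-$\ell$ Taylor polynomial as $S_\ell$, and its radius of convergence as $R$. At fixed $\tau>0$, Result 1 gives

$$f_i(\tilde x_*)-f_j(\tilde x_*)\longrightarrow S_\ell(\tau)\quad\text{in probability}. \tag{7}$$

**Result 2.** *The radius $R$ is the modulus of a zero of $Z$, and*

$$\pi/2\le R<\infty. \tag{8}$$

*The lower bound is attained. Moreover:*

1. *If $\tau<R$, then $S_\ell(\tau)\to F(\tau)$ geometrically as $\ell\to\infty$.*
2. *If $\tau>R$, there are $B,c>0$ such that every block of $B$ consecutive large integers contains an $\ell$ with $S_\ell(\tau)\ge c(\tau/R)^\ell$ and another with $S_\ell(\tau)\le-c(\tau/R)^\ell$.*
3. *There is a $B$ such that every block of $B$ consecutive large integers contains a $k$ with $c_k>0$ and another with $c_k<0$. If the nearest poles of $F$ are a single conjugate pair, at an angle that is an irrational multiple of $\pi$, then each sign has density $1/2$.*

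The proof is in Appendix B.

By Eq. (6), part 3 says that the ranking of the two classes on a clean input reverses infinitely often as $\kappa$ grows. The gaps in $\kappa$ between reversals are bounded. For a binary task satisfying the condition on the poles, the network is right for exactly half of all exponents, in the sense of density. This holds however easy the clean task is.

Parts 1 and 2 locate the transition at $\epsilon sd=R$. In particular, for replacement noise, the outputs converge to the Parzen scores on every dataset when

$$(1-p_{\rm train})(1-p_{\rm test})\,d<\frac\pi2. \tag{9}$$

No larger constant has this property.

### D. The two-image problem

Let the classes be single images $x_+$ and $x_-$, with limiting overlap $q_0<1$. For either test image, the true-class score minus the other score is

$$F(t)=\tanh\frac{(1-q_0)t}{2},\qquad R=\frac{\pi}{1-q_0}. \tag{10}$$

An image and its negative give $R=\pi/2$. Now use

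$$\tanh t=\sum_{j\ge0}\frac{2t}{t^2+\pi^2(j+\frac12)^2}. \tag{11}$$

It shows that $c_k>0$ for $k\equiv1\pmod4$ and $c_k<0$ for $k\equiv3\pmod4$. For $0<\tau<R$, each summand expands as an alternating series with decreasing terms, so $S_\ell(\tau)>0$ for all $\ell\ge1$. This proves the table in Sec. II B.

The failure persists when individual training examples are informative.

**Result 3.** *Let $q_0\in(-1,1)$ and $\epsilon\sqrt d\to\delta\in(0,\infty)$. Let $\ell<\kappa<\ell+\frac12$ with $\ell$ odd. With probability tending to one, both clean images are classified correctly if $\ell\equiv1\pmod4$, and both incorrectly if $\ell\equiv3\pmod4$. In either case, the error on fresh inputs corrupted like the training data is at most $[1+\delta^2(1-q_0)/2]^{-1}+o(1)$.*

Thus a network can classify 99.9% of the corrupted copies correctly and still get both originals wrong. The proof is in Appendix C.

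### E. Recovering the nearest-neighbor rule

The divergence can be removed without retraining. Evaluate the network at $\ell+1$ test corruption levels with distinct fixed values of $\tau$. By Result 1 and Lagrange interpolation, these outputs determine $c_{i0},\dots,c_{i\ell}$ up to $o_{\mathbb P}(1)$.

Appendix B shows that $F_i$ is analytic in the strip $|\operatorname{Im}t|<\pi/2$. Following the usual method of conformal resummation, put $\zeta=\tanh(t/2)$, which maps this strip onto the unit disk. The Taylor series of $F_i(2\operatorname{artanh}\zeta)$ then converges for every real $t$. Its first $\ell+1$ coefficients are universal linear combinations of $c_{i0},\dots,c_{i\ell}$.

Consequently, for any real $t$, a linear combination of the $\ell+1$ outputs converges to $F_i(t)$ as $d\to\infty$ and then $\ell\to\infty$. The weights depend on neither the data nor the network. For a fixed finite dataset, letting $t\to\infty$ gives the label of the nearest clean training image, when that image is unique.

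### F. Symmetry and the size of the response

The difficulty in proving Result 1 is one of scale. The degree-$k$ signal has mean-square norm of order $(\epsilon\sqrt d)^k$, which can lie far below the error of a random-matrix approximation. Evaluation at a clean input then magnifies it by $d^{k/2}$.

Like Ref. [3], we exploit the symmetry of pure noise. That work used permutations of the examples. We use the symmetry of the input space, which gives a selection rule: *the mean response in harmonic degree $k$ starts at order $\epsilon^k$.*

The approximation error obeys the same rule. We also show that it is, up to a negligible remainder, a polynomial of bounded degree in $\epsilon$. A coarse bound valid up to a much larger signal strength therefore becomes a sharp relative bound at the signal strength of interest.

## IV. Discussion and outlook

A clean input lies far outside the region explored by heavily corrupted training data. The network extrapolates to it, and additional data raise the degree of an extrapolation that does not converge. Corrupting the test input restores convergence at the sharp threshold $\epsilon sd=R$. For two classes under Eq. (3), the same decisions result when the linearized network is trained to convergence with cross-entropy (Appendix D).

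These conclusions concern the NTK limit, with $d\to\infty$ taken before $\kappa\to\infty$. They do not conflict with the experiments of Ref. [3]. For instance, the third-cumulant rule requires $N\gg d^2/\epsilon$, which is about $2\times10^7$ at $d=784$ and $\epsilon=0.03$.

We have not treated integer $\kappa$, other noise distributions, or additive noise without rescaling. At nonvanishing $\epsilon\sqrt d$, we have proved the reversals only for two images. It would be particularly interesting to know whether feature learning removes them.

## References

[1] L. Holmström and P. Koistinen, IEEE Trans. Neural Netw. **3**, 24 (1992).

[2] C. M. Bishop, Neural Comput. **7**, 108 (1995).

[3] J. Tahmassebpur, A. Bhuiyan, H. Kim, and O. Lesser, *Neural networks become centroid classifiers when trained on heavily corrupted inputs*, arXiv:2606.11319.

[4] A. Jacot, F. Gabriel, and C. Hongler, *Neural tangent kernel*, NeurIPS (2018).

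[5] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, Ann. Statist. **49**, 1029 (2021).

[6] S. Mei, T. Misiakiewicz, and A. Montanari, *Generalization error of random features and kernel methods*, arXiv:2101.10588.

[7] T. Misiakiewicz and B. Saeed, *A non-asymptotic theory of kernel ridge regression*, arXiv:2403.08938.

[8] A. Canatar, B. Bordelon, and C. Pehlevan, *Out-of-distribution generalization in kernel regression*, arXiv:2106.02261.

[9] M. Refinetti, S. Goldt, F. Krzakala, and L. Zdeborová, *Classifying high-dimensional Gaussian mixtures*, arXiv:2102.11742.

[10] M. Refinetti, A. Ingrosso, and S. Goldt, *Neural networks trained with SGD learn distributions of increasing complexity*, ICML (2023).

[11] C. Runge, Z. Math. Phys. **46**, 224 (1901).

[12] M. V. Berry, Proc. R. Soc. A **461**, 1735 (2005).

[13] C. Flindt et al., Proc. Natl. Acad. Sci. USA **106**, 10116 (2009).

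[14] C. N. Yang and T. D. Lee, Phys. Rev. **87**, 404 (1952).

[15] M. K. Paul, *Yang-Lee zeros in machine learning*, arXiv:2612.02062.

[16] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[17] E. C. Titchmarsh, Proc. London Math. Soc. **25**, 283 (1926); B. Ya. Levin, *Lectures on Entire Functions* (AMS, 1996).

[18] D. Hsu, V. Muthukumar, and J. Xu, *On the proliferation of support vectors in high dimensions*, AISTATS (2021).

[19] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, *The implicit bias of gradient descent on separable data*, J. Mach. Learn. Res. **19** (2018).

## Appendix A: NTK expansion at polynomial sample size

### 1. Setup

Fix a scalar label with $|y|\le1$. In this appendix, $c_k$ denotes the Taylor coefficients of $\mathbb E[ye^{tq}]/Z(t)$. Write $z_\alpha$ for the corrupted training inputs and $\mu$ for the uniform measure on $\Omega$. The $L^\nu(\mu)$ norm is $\|\cdot\|_\nu$. Unmarked norms are $L^2(\mu)$, Euclidean or operator norms.

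Put $\delta=\epsilon\sqrt d$ for replacement noise and $\delta=\epsilon\sqrt{d/(1-\epsilon^2)}$ for additive noise. Through Sec. A4 we assume only that $\delta$ is bounded, and all estimates are uniform in $\delta$.

The symbol $\lesssim$ hides factors independent of $d$ and $\delta$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(d^{-A})$ for every $A$. The exponent $\gamma>0$ depends only on $\kappa$ and may decrease from line to line.

We first verify Eq. (2). At overlap $\omega$, the first-layer covariance is $K^{(1)}(\omega)=C_b+C_w\omega$. Each Gaussian expectation in the NTK recursion [3,4] has the Hermite expansion

$$\sum_j h_j^2\left[K^{(l)}(\omega)/K^{(l)}(1)\right]^j.$$

All kernels therefore have nonnegative, summable Taylor coefficients. For the activation, infinitely many $h_j$ are nonzero. Since $C_b,C_w>0$, every coefficient of $K^{(2)}$ is positive. Later layers inherit this property, and the NTK dominates the covariance kernel coefficientwise.

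### 2. Useful facts

Let $V_k$ be the space of Walsh polynomials or spherical harmonics of degree exactly $k$. Let $\Pi_k$ be its projector and $Y_k$ its reproducing kernel. Since $Y_k(x,x)=\dim V_k\sim d^k/k!$,

$$|h(x)|\lesssim d^{k/2}\|h\|\qquad(h\in V_k). \tag{A1}$$

For polynomials of degree at most $k$, hypercontractivity states that

$$\|h\|_\nu\le(\nu-1)^{k/2}\|h\|\qquad(\nu\ge2). \tag{A2}$$

Put $g=x\cdot z/\sqrt d$, and let $P_k$ be the monic orthogonal polynomials for its law under $\mu$. Their coefficients converge to those of the Hermite polynomials $\mathrm{He}_k$, and $P_k(g)\in V_k$. An operator commuting with the symmetries of $\Omega$ acts on $V_k$ by a scalar. That scalar can be found by applying the operator to $P_k(g)$ and evaluating at $x$. These standard facts are collected in Appendix E of Ref. [6].

The density of a corrupted copy of $x$ with respect to $\mu$ has an expansion

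$$\mathcal L(x,z)=\sum_{j\ge0}\delta^j\mathcal L_j(x,z),\qquad \|\mathcal L_j(x,\cdot)\|\le1/\sqrt{j!}. \tag{A3}$$

For replacement noise, $\mathcal L=\prod_k(1+\epsilon x_kz_k)$, so $\mathcal L_j=d^{-j/2}Y_j$. For additive noise, expand the Gaussian likelihood ratio $\exp(\delta x\cdot\xi/\sqrt d-\delta^2/2)$ and condition on the direction of $\xi$. This gives

$$\mathcal L_j=\mathbb E_{\|\xi\|}\,\mathrm{He}_j\!\left(g\|\xi\|/\sqrt d\right)/j!.$$

In both models, $\mathcal L_j$ is a polynomial of degree at most $j$ in $g$, with coefficients converging to those of $\mathrm{He}_j/j!$.

Average over the clean data to define

$$m=\mathbb E\,\mathcal L(x,\cdot)=\sum_j\delta^jm_j,\qquad n=\mathbb E\,y\mathcal L(x,\cdot)=\sum_j\delta^jn_j.$$

Here $m$ is the training density and $m_0=1$. By (A2) and (A3), both series converge absolutely in $L^4$, uniformly in $d$, and $\|m-1\|_4\lesssim\delta$. Jensen's inequality bounds $\int m^{-1}d\mu$ by $(1-\epsilon^2)^{-d}$ or $e^{\delta^2}$ in the respective models.

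For a training input $z$, a polynomial $h$ of bounded degree and fixed $\nu\ge1$, it follows that

$$(\mathbb E|h(z)|^\nu)^{1/\nu}\lesssim\|h\|\lesssim(\mathbb Eh(z)^2)^{1/2}. \tag{A4}$$

The first bound uses Cauchy–Schwarz and (A2). For the second, Hölder's inequality and (A2) give $\|h\|\lesssim\|h\|_1$, while $\|h\|_1^2\le\int h^2m\,d\mu\int m^{-1}d\mu$. In particular, $|h(z)|\le d^\iota\|h\|$ w.o.p. for each fixed $\iota>0$.

We also use the matrix Bernstein inequality [16] in the following form. Consider at most $N$ i.i.d. vectors $\psi_\alpha$ of polynomial dimension, with $\|\psi_\alpha\|^2\le B$ and second-moment matrix $\Sigma$. Then w.o.p.

$$\Big\|\sum_\alpha(\psi_\alpha\psi_\alpha^{\mathsf T}-\Sigma)\Big\|\lesssim(\log d)^2\left(\sqrt{NB\|\Sigma\|}+B\right). \tag{A5}$$

### 3. The fitted function

Fix an integer $D\ge8\kappa+4$. Let $\Theta_D$ be the truncation of Eq. (2) at degree $D$, and put $\rho=\sum_{k>D}\theta_k>0$. Let $\hat f$ be the kernel regression predictor for $\Theta_D$, with $\rho I$ added to its Gram matrix.

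By (A4), all overlaps between distinct training inputs are at most $d^{-1/4}$ in modulus w.o.p. The same holds for their overlaps with any independent test input. The two Gram matrices have equal diagonals, so they differ in norm by $O(Nd^{-D/4})$. Both then have smallest eigenvalue at least $\rho/2$. Their dual coefficient vectors and their test outputs differ by $O(N^2d^{-D/4})=o(1)$.

It thus suffices to study $\hat f$. This function and its coefficients are always bounded by a power of $d$. Exceptions to w.o.p. events therefore contribute negligibly to expectations.

By Sec. A2, the eigenvalue of $\Theta_D$ on $V_k$ is

$$\lambda_k=(1+o(1))\,k!\,\theta_k\,d^{-k}\qquad(k\le D). \tag{A6}$$

Let $\phi$ list orthonormal bases of $V_0,\dots,V_\ell$, and let $\Lambda$ be the corresponding diagonal eigenvalue matrix. Let $U$ have rows $\phi(z_\alpha)^{\mathsf T}/\sqrt N$. Put $H=\sum_{\ell<k\le D}\lambda_kY_k$. The regularized Gram matrix is

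$$NU\Lambda U^{\mathsf T}+rI+\Delta,$$

where $\Delta$ is the off-diagonal part of $[H(z_\alpha,z_\beta)]$. The number $r=\rho+H(z,z)$ is deterministic and tends to $\sum_{k>\ell}\theta_k$. Equation (A6) gives

$$\|H(x,\cdot)\|^2\lesssim d^{-\ell-1},\qquad \Big\|\sum_\alpha a_\alpha H(\cdot,z_\alpha)\Big\|^2\lesssim d^{-\ell-1}(1+\|\Delta\|)\|a\|^2. \tag{A7}$$

Set $G=\mathbb E\,\phi(z)\phi(z)^{\mathsf T}$ and $v=\mathbb E\,y\phi(z)$. By (A4), $G$ and $G^{-1}$ are bounded. Also $\|G-I\|\lesssim\|m-1\|\lesssim\delta$.

**Lemma 1.** *W.o.p.,* $\|U^{\mathsf T}U-G\|+\|U^{\mathsf T}\boldsymbol y/\sqrt N-v\|+\|\Delta\|\lesssim d^{-\gamma}$.

*Proof.* For the first two terms, apply (A5) to $(\phi(z_\alpha),y_\alpha)$, whose squared norm is $O(d^\ell)$.

For $\Delta$ we use decoupling, as in Ref. [6]. For a set $S$ of training indices, let $\Delta_S$ retain the rows in $S$ and the columns outside $S$. Then $\Delta$ is four times the average of $\Delta_S$ over all subsets.

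Fix $S$ and condition on the inputs outside it. The retained rows are i.i.d. By (A4) and (A7), their squared norms are at most $Nd^{-\ell-1+\iota}$ w.o.p. Their second-moment matrix has norm $\lesssim d^{-\ell-1}(1+\|\Delta'\|)$, where $\Delta'$ is the principal submatrix outside $S$. Note that $\|\Delta'\|\le\|\Delta\|$.

Set to zero any row exceeding the norm bound, and apply (A5) with $\iota$ small. This yields

$$\|\Delta_S\|^2\le d^{-2\gamma}(1+\|\Delta\|)\quad\text{w.o.p.},$$

uniformly in $S$. By Markov's inequality, w.o.p. this fails for at most a fraction $N^{-2}$ of the subsets. For those subsets, $\|\Delta_S\|\lesssim N$. Averaging gives $\|\Delta\|\lesssim d^{-\gamma}(1+\|\Delta\|)^{1/2}+N^{-1}$, which proves the claim. ∎

Put $Q=(I+\Delta/r)^{-1}$ and $\Gamma=r(N\Lambda)^{-1}$, so that $\|\Gamma\|\lesssim d^\ell/N$. If $a$ is the dual coefficient vector and $\beta=\sqrt N\Lambda U^{\mathsf T}a$, the regression equations become

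$$\begin{aligned}\hat f&=\phi^{\mathsf T}\beta+\sum_\alpha a_\alpha H(\cdot,z_\alpha),\\ \beta&=(U^{\mathsf T}QU+\Gamma)^{-1}U^{\mathsf T}Q\boldsymbol y/\sqrt N,\\ a&=r^{-1}Q(\boldsymbol y-\sqrt NU\beta).\end{aligned} \tag{A8}$$

Let $\bar f=\phi^{\mathsf T}G^{-1}v$ be the population least-squares polynomial of degree at most $\ell$. Lemma 1, (A7) and (A8) imply that w.o.p.

$$\|\hat f-\bar f\|\lesssim d^{-\gamma},\qquad ra_\alpha=y_\alpha-\bar f(z_\alpha)+e_\alpha,\qquad \|e\|\lesssim\sqrt N\,d^{-\gamma}. \tag{A9}$$

### 4. Mean and fluctuations of the output

Set $w_k=1$ for $k\le\ell$ and $w_k=N\lambda_k/r$ for $\ell<k\le D$. Define

$$T_k=\Pi_k\hat f/w_k,\qquad W_k(\delta)=\mathbb E\,T_k.$$

**Lemma 2.** *Up to an $L^2$ error $O(d^{-\gamma})$, $W_k$ equals $\Pi_k\bar f$ for $k\le\ell$, and $\Pi_k(n-m\bar f)$ for $k>\ell$.*

*Proof.* The first case follows from (A9). In the second, for a deterministic unit vector $h\in V_k$,

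$$\langle T_k,h\rangle=\frac1N\sum_\alpha\left(y_\alpha-\bar f(z_\alpha)+e_\alpha\right)h(z_\alpha).$$

By Cauchy–Schwarz, (A4) and (A9), its mean is $\langle n-m\bar f,h\rangle+O(d^{-\gamma})$. Take the supremum over $h$. ∎

**Lemma 3.** $\sup_{x\in\Omega}\operatorname{Var}\hat f(x)\lesssim d^\ell/N+N/d^{\ell+1}$.

*Proof.* Remove one example $(z,y)$. Let $\hat f'$ be the resulting fit, and let $\mathcal A$ map labels on the remaining inputs to their fitted function. The preceding estimates apply with $N-1$ in place of $N$. In particular, (A7) and (A8) give $\|\mathcal A\|\lesssim N^{-1/2}$ w.o.p.

The Schur complement formula gives

$$\hat f(x)-\hat f'(x)=\frac{y-\hat f'(z)}{\rho+\Xi(z,z)}\,\Xi(x,z), \tag{A10}$$

where

$$\Xi(x,\cdot)=\Theta_D(x,\cdot)-\mathcal A\,[\Theta_D(x,z_\alpha)]_\alpha,\qquad 0\le\Xi(z,z)\le\Theta_D(z,z).$$

Thus $\Xi(x,\cdot)$ is the error made in fitting the function $\Theta_D(x,\cdot)$. We bound it by splitting that function into two parts.

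The low-degree part has coefficient vector $\Lambda\phi(x)$. By (A8), the error in its fitted coefficients is

$$(U^{\mathsf T}QU+\Gamma)^{-1}\Gamma\Lambda\phi(x),$$

which has norm $\lesssim d^{\ell/2}/N$. The high-degree part of this fit obeys the same bound, by (A7) and the last line of (A8).

The remaining part is $H(x,\cdot)$. Its squared fitting error is w.o.p. at most a constant times

$$\|H(x,\cdot)\|^2+N^{-1}\sum_\alpha H(x,z_\alpha)^2.$$

This has mean $O(d^{-\ell-1})$. Hence $\mathbb E\|\Xi(x,\cdot)\|^2\lesssim d^\ell/N^2+d^{-\ell-1}$.

Both $\hat f'$ and $\Xi(x,\cdot)$ are polynomials of degree at most $D$, independent of the removed example. Also $\|\hat f'\|\lesssim1$ w.o.p. By (A4), the mean square of (A10) is $\lesssim d^\ell/N^2+d^{-\ell-1}$. The Efron–Stein inequality bounds the variance by $N$ times this mean square. ∎

### 5. The selection rule

We now assume Eq. (3). Fix $\gamma$ as above, and choose

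$$0<\eta<\min\left\{a_0,\ \frac{\gamma}{\ell+2},\ \frac1{2D}\right\},\qquad \delta_0=d^{-\eta}.$$

The actual value of $\delta$ lies in $[0,\delta_0]$ for large $d$. We let $\delta$ vary over this whole interval, keeping $d$, $N$ and the clean distribution fixed.

**Lemma 4.** *There is an integer $J$, independent of $d$, with the following property. For each $k\le D$ there is a $V_k$-valued polynomial*

$$\widehat W_k(\delta)=\sum_{j=k}^{J}\delta^jW_{kj}$$

*such that $\|W_k(\delta)-\widehat W_k(\delta)\|\lesssim d^{-D}$ on $[0,\delta_0]$.*

The essential point is that the sum starts at $j=k$.

*Proof.* On this interval, both $I+\Delta/r$ and $U^{\mathsf T}QU+\Gamma$ are w.o.p. within $O(d^{-\eta})$ of the identity. Replace their inverses in (A8) by Neumann series of sufficiently large fixed length. This changes $T_k$ by $O(d^{-D})$ w.o.p. The new statistic is always polynomially bounded, so its mean differs from $W_k$ by $O(d^{-D})$.

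As a function of the training set, the new statistic does not involve $\delta$. Expand its matrix products over training indices, recalling that $\Gamma$ is scalar on each $V_j$. For some fixed $M$, we obtain at most $d^M$ terms. Each has norm at most $d^M$ and involves at most $M$ examples. After relabeling, each is a product of labels times

$$\psi(z_1,\dots,z_M)\,Y_k(\cdot,z_1).$$

Here $\psi$ is a constant times a product of kernels $Y_j(z_\alpha,z_\beta)$. It is invariant under simultaneous symmetries of its arguments.

Condition on the clean examples and their labels. The mean of such a term is its integral against $\prod_{\alpha\le M}\mathcal L(x_\alpha,z_\alpha)$ under $\mu^{\otimes M}$. Write this product as $\sum_j\delta^j\mathcal L^{(j)}$. By (A3), $\mathcal L^{(j)}$ has total degree at most $j$ in the inputs, and its norm is at most $(\sum_i1/\sqrt{i!})^M\le4^M$.

Summed over all terms, the powers $j>J$ contribute $O(d^{2M}\delta_0^{J+1})$. This is $O(d^{-D})$ for a large fixed $J$.

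It remains to show that the powers $j<k$ vanish. Replace every $z_\alpha$ by $Oz_\alpha$, and average over uniform diagonal sign matrices $O$ on the cube or Haar orthogonal matrices on the sphere. Since $\psi$ is invariant, it suffices to prove

$$\mathbb E_O\!\left[h(Oz_1)\,\mathcal L^{(j)}(Oz_1,\dots,Oz_M)\right]=0\qquad(h\in V_k,\ j<k).$$

The second factor has degree less than $k$ in the entries of $O$. On the cube, the first factor is a combination of products of exactly $k$ distinct signs, so the average is zero.

On the sphere, the complexification of $V_k$ is spanned by the functions $((e+ie')\cdot z)^k$ with $e,e'$ orthonormal. For such an $h$, multiply $O$ on the left by a rotation through $\vartheta$ in the plane of $e,e'$. The first factor acquires the phase $e^{\pm ik\vartheta}$. The second is a trigonometric polynomial in $\vartheta$ of degree less than $k$. Averaging over $\vartheta$ gives zero. ∎

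Define the coefficients of the formal quotient $n/m$ by

$$u_j=n_j-\sum_{i<j}m_{j-i}u_i. \tag{A11}$$

Each $u_j$ is a polynomial of degree at most $j$. By (A2), $\|u_j\|\lesssim1$ for fixed $j$.

**Lemma 5.** *For $0\le\delta\le\delta_0$,*

$$\begin{aligned}\|\widehat W_k(\delta)-\delta^k\Pi_ku_k\|&\lesssim\delta^kd^{-\eta}&&(k\le\ell+1),\\ \|\widehat W_k(\delta)\|&\lesssim\delta^kd^{\eta k}&&(k\le D).\end{aligned} \tag{A12}$$

*Proof.* Put $u=\sum_{j\le\ell}\delta^ju_j$. Equation (A11) and the $L^4$ bounds give

$$n-mu=\delta^{\ell+1}u_{\ell+1}+O_{L^2}(\delta^{\ell+2}).$$

The coefficient vector of $\bar f-u$ is $G^{-1}\int(n-mu)\phi\,d\mu$. Hence $\|\bar f-u\|\lesssim\delta^{\ell+1}$, and for $k\le\ell$,

$$\Pi_k\bar f=\delta^k\Pi_ku_k+O_{L^2}(\delta^{k+1}).$$

For $k=\ell+1$, write

$$n-m\bar f=(n-mu)-(\bar f-u)-(m-1)(\bar f-u).$$

The projector $\Pi_{\ell+1}$ annihilates the second term, and the third has norm $O(\delta^{\ell+2})$.

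Lemmas 2 and 4, together with the choice of $\eta$, now show that

$$\sup_{0\le\delta\le\delta_0}\|\widehat W_k(\delta)-\delta^k\Pi_ku_k\|\lesssim\delta_0^{k+1}\qquad(k\le\ell+1).$$

The expression inside the norm is a polynomial of bounded degree in $\delta/\delta_0$, with no terms below order $k$. Lagrange interpolation at fixed points of $[0,1]$ bounds each coefficient by a constant times the supremum. Its norm is therefore $\lesssim(\delta/\delta_0)^k\delta_0^{k+1}$, which is the first claim.

For the second claim, apply the same argument to $\widehat W_k$ itself. Its supremum is $O(1)$ by Lemmas 2 and 4. ∎

### 6. The output at the test input

We first show that, for deterministic $h\in V_k$,

$$h(\tilde x_*)=s^kh(x_*)+o_{\mathbb P}\!\left((s\sqrt d)^k\|h\|\right). \tag{A13}$$

In both models, $x_*\cdot\tilde x_*/\sqrt d-s\sqrt d$ has bounded moments of every order. On the cube it is a normalized sum of independent, centered, bounded variables. On the sphere, use Gaussian concentration of $\|sx_*+\sqrt{1-s^2}\,\xi\|$ about $\sqrt d$.

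Since $s\sqrt d\to\infty$, the test corruption acts on $V_j$ by the scalar

$$\frac{\mathbb E\,P_j(x_*\cdot\tilde x_*/\sqrt d)}{P_j(\sqrt d)}=(1+o(1))s^j.$$

This gives $\mathbb E\,h(\tilde x_*)=(1+o(1))s^kh(x_*)$. For the second moment, decompose $h^2$ into degrees $j\le2k$. By (A1) and (A2), $|\Pi_j(h^2)(x_*)|\lesssim d^{j/2}\|h\|^2$. In particular, the top component equals $h(x_*)^2+O(d^{k-1/2}\|h\|^2)$ at $x_*$. Thus

$$\mathbb E\,h(\tilde x_*)^2=s^{2k}h(x_*)^2+o\!\left((s\sqrt d)^{2k}\|h\|^2\right),$$

and Chebyshev's inequality proves (A13).

Next evaluate (A11) at $x_*$. There $g=q\sqrt d$, so

$$d^{-j/2}m_j(x_*)\to\frac{\mathbb E\,q^j}{j!},\qquad d^{-j/2}n_j(x_*)\to\frac{\mathbb E\,yq^j}{j!}.$$

In the limit, (A11) is the recursion for dividing the power series $\mathbb E[ye^{tq}]$ by $Z(t)$. Therefore $d^{-k/2}u_k(x_*)\to c_k$. By (A1), the lower-degree components of $u_k$ contribute only $O(d^{(k-1)/2})$, so

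$$d^{-k/2}\,\Pi_ku_k(x_*)\to c_k. \tag{A14}$$

Lemma 3, applied conditionally on $\tilde x_*$, and Lemma 4 give

$$f(\tilde x_*)=\sum_{k\le D}w_k\,\widehat W_k(\delta)(\tilde x_*)+o_{\mathbb P}(1).$$

Note that $\delta s\sqrt d=(1+o(1))\tau$ and $w_{\ell+1}=(1+o(1))w$. For $k\le\ell+1$, Eqs. (A1) and (A12)–(A14) show that the $k$th summand is $w_k\tau^k(c_k+o_{\mathbb P}(1))$. For $k>\ell+1$, it is

$$O_{\mathbb P}\!\left(w\tau^{\ell+1}(\tau/d)^{k-\ell-1}d^{\eta D}\right)=o_{\mathbb P}(w\tau^{\ell+1}),$$

because $\tau/d\le d^{-1/2}$ and $\eta D<1/2$. Summing over $k$ proves Result 1. ∎

## Appendix B: Complex zeros and oscillating decisions

The function $F$ is meromorphic in the plane, and its poles are zeros of $Z$. On the real axis it is real and satisfies $|F|\le1$.

**The lower bound on $R$.** If $|\operatorname{Im}t|<\pi/2$, then $\operatorname{Re}e^{tq}>0$ for all $q\in[-1,1]$. Hence $Z$ has no zeros in this strip, and $R\ge\pi/2$. Equation (10) shows that equality occurs.

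**Existence of a pole.** Let $[q_-,q_+]$ be the convex hull of the support of $q$. Since $F$ is not constant, $q_-<q_+$. The Titchmarsh–Cartwright theorem [17] states that the Laplace transform of a measure with this supporting interval has $(q_+-q_-)\rho/\pi+o(\rho)$ zeros in $|t|\le\rho$.

By Jensen's formula, the mean of $\log|Z|$ on $|t|=\rho$ is also $(q_+-q_-)\rho/\pi+o(\rho)$. Put

$$h(t)=\max(q_-\operatorname{Re}t,\ q_+\operatorname{Re}t).$$

Its mean on the same circle is exactly $(q_+-q_-)\rho/\pi$. Both $Z$ and the numerator of $F$ have modulus at most $e^h$. Therefore

$$\log^+|F|\le h-\log|Z|,$$

and the circular mean of $\log^+|F|$ is $o(\rho)$.

If $F$ were entire, the Poisson inequality would give $\log^+\max_{|t|\le\rho/2}|F|=o(\rho)$. An entire function of exponential type zero that is bounded on the real axis is constant, by the Phragmén–Lindelöf theorem. This is a contradiction. So $F$ has a pole, which proves Eq. (8). Part 1 of Result 2 follows from Cauchy's estimates.

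**Oscillation.** Let $\Psi$ be meromorphic in the plane, regular at zero, with real Taylor coefficients. Suppose its nearest poles have modulus $R_0$, and none of them lies on the positive real axis. Let $\nu+1$ be their largest order. Subtracting their principal parts shows that the $k$th Taylor coefficient of $\Psi$ is

$$k^\nu R_0^{-k}\,[A(k)+o(1)],\qquad A(k)=\sum_jA_je^{-ik\vartheta_j}. \tag{B1}$$

The sum is finite, nonempty and real. Its amplitudes are nonzero, and its angles are distinct and nonzero modulo $2\pi$.

Average over any $B$ consecutive integers. Summing geometric series gives

$$\langle A\rangle=O(1/B),\qquad \langle A^2\rangle=\sum_j|A_j|^2+O(1/B),$$

uniformly in the position of the block. Since $A$ is bounded, $\langle|A|\rangle$ is bounded below for large $B$. The positive and negative parts of $A$ then both have means bounded below. Every such block thus contains a value above a fixed positive constant and a value below its negative.

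Taking $\Psi=F$ proves the first statement of part 3. For a single conjugate pair, $A(k)$ is a nonzero multiple of $\cos(k\vartheta+\varphi)$. Weyl equidistribution then gives the density statement.

Finally, $S_\ell(\tau)$ is the coefficient of $\zeta^\ell$ in $F(\tau\zeta)/(1-\zeta)$. If $\tau>R$, the nearest poles of this function are nonreal and have modulus $R/\tau<1$. Applying (B1) proves part 2. ∎

## Appendix C: Two images at finite signal-to-noise ratio

Use labels $y=\pm1$, so that $f$ is the difference of the two outputs. Lemmas 2 and 3 apply because $\delta$ is bounded. Together with (A1), they give

$$f(x_\pm)=\bar f(x_\pm)+O\!\left(d^{\ell/2-\gamma}+Nd^{-(\ell+1)/2}\right)+o_{\mathbb P}(1). \tag{C1}$$

Since $\kappa<\ell+1/2$, the error is $o_{\mathbb P}(d^{\ell/2})$.

Let $g_1,g_2$ be the coordinates of $z$ along the unit vectors in the directions $x_+-x_-$ and $x_++x_-$. The polynomial $\bar f$ is invariant under all symmetries of $\Omega$ that fix both images. It is therefore a polynomial of degree at most $\ell$ in $g_1,g_2$. On the cube, these two variables are the normalized signed sums over the pixels where the images differ and agree.

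Given $y$, the pair $(g_1,g_2)$ converges with all moments to $\mathcal N((y\delta_1,\delta_2),I)$, where

$$\delta_1=\delta\sqrt{(1-q_0)/2},\qquad \delta_2=\delta\sqrt{(1+q_0)/2}.$$

The limiting moment matrix is nonsingular. Hence the coefficients of $\bar f$ converge to those of the limiting least-squares polynomial.

In the limit, $g_2$ is independent of $(g_1,y)$, and $\mathbb E[y\mid g_1]=\tanh(\delta_1g_1)$. By independence and symmetry, the limiting polynomial is $g_1P(g_1^2)$, with $\deg P\le j=(\ell-1)/2$. Here $P$ is the orthogonal projection of

$$\psi(v)=\frac{\tanh(\delta_1\sqrt v)}{\sqrt v}$$

onto polynomials of degree at most $j$, for a positive weight on $(0,\infty)$.

Orthogonality forces $\psi-P$ to have at least $j+1$ positive zeros. By Rolle's theorem, the coefficient of $v^j$ in $P$ equals $\psi^{(j)}(v_0)/j!$ for some $v_0>0$. Equation (11) shows that this number is nonzero and has sign $(-1)^j$.

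At $x_\pm$ we have $g_1/\sqrt d\to\pm\sqrt{(1-q_0)/2}$ and $g_2=O(\sqrt d)$. By (C1), $d^{-\ell/2}f(x_\pm)$ therefore converges in probability to a nonzero number of sign $\pm(-1)^j$. This proves the claim about clean images.

For a fresh corrupted example, (A4) and (A9) give $f(z)=\bar f(z)+o_{\mathbb P}(1)$. A sign error requires $|y-f(z)|\ge1$. By Markov's inequality, its probability is at most

$$\mathbb E(y-\bar f(z))^2+o(1)\le\min_\lambda\mathbb E(y-\lambda g_1)^2+o(1)=\frac1{1+\delta_1^2}+o(1).$$

This completes the proof of Result 3. ∎

## Appendix D: Cross-entropy loss

Assume Eq. (3) and take two balanced classes with labels $y=\pm1$. Then $n_0=0$, so $\|\bar f\|\lesssim\delta$. By (A4) and (A9), w.o.p. every leave-one-out prediction satisfies $|\hat f'(z_\alpha)|\le1/2$.

The dual coefficient $a_\alpha$ is the fraction appearing in (A10). Hence

$$y_\alpha a_\alpha\ge\frac1{2\sum_k\theta_k}\qquad\text{for every }\alpha.$$

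Undoing the kernel truncation changes these coefficients by $o(1)$, so their signs are preserved.

The interpolant (1) thus meets every margin constraint with equality and has positive multipliers. By the Karush–Kuhn–Tucker conditions, it is the maximum-margin classifier in the NTK feature space. This is an instance of support-vector proliferation [18].

Gradient descent with a sufficiently small step on the logistic loss of a linear model converges in direction to the maximum-margin classifier on separable data [19]. The linearized network, started from zero output and trained to convergence with cross-entropy, therefore makes the same decisions as Eq. (1) with overwhelming probability. ∎
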